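# The Number of Hidden States Determines the Loss of the Index Policy in Bandits with Constrained Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rested bandits with hidden Markov arms are studied when the arms are only intermittently available. The Whittle index policy is known to be suboptimal for such bandits, and we determine how much it can lose. Suppose each arm has at most $K$ hidden states and is available independently in each slot with probability at least $\theta$. Then the worst-case ratio of the index policy's discounted reward to the optimum is $(1-o(1))\,\theta/(1-(1-\theta)^K)$ as $K\to\infty$, uniformly in $\theta$. For every $K$, this expression is correct up to an absolute constant. In particular, the ratio is asymptotically $1/K$ when availability is unrestricted, and it is bounded away from zero for two-state arms. The guarantees hold for every number of arms, discount factor and observation model.

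## I. Introduction

In a rested multi-armed bandit, a decision maker plays one of $N$ Markov arms in each time slot, and only that arm changes state. Gittins [1] showed that it is optimal to play an arm of highest index. The same holds when states are hidden, with the index computed from the belief [3]. Whittle [2] extended the index to restless arms, where it is only a heuristic.

Gittins' theorem needs every arm to be available at all times. Dayanik, Powell and Yamazaki [4] dropped this assumption. They derived the Whittle index and proved that no index policy is optimal in every instance. Mehta, Meshram, Kaza and Merchant [5] combined availability constraints with hidden states. In their experiments the index policy usually beats the myopic policy, but sometimes loses to it. Kaza et al. [6] compared the index policy with a Lagrangian upper bound by simulation.

Performance guarantees are known in neighbouring models. Glazebrook and Wilkinson [7] gave additive bounds for bandits on parallel machines. Guha, Munagala and Shi [8] obtained a constant factor for a modified index, under the average reward criterion, for two-state restless arms that reveal their state when played. For general indexable arms, Ghosh et al. [9] showed that the Whittle policy can lose an unbounded factor even with a fixed number of states. We know of no published multiplicative guarantee for the index policy with intermittently available arms.

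We ask how much of the optimum this policy is sure to earn, and which feature of the arms decides the answer. The deciding feature turns out to be the number of *hidden* states, although the policy acts on a continuum of beliefs. Let $\alpha(K,\theta)$ be the worst-case ratio for arms with at most $K$ hidden states and availability at least $\theta$, and put
$$h(m)=\frac{1-(1-\theta)^m}{\theta}.$$
We prove that, for all $K\ge2$ and $0<\theta\le1$,
$$\max\Big\{\frac1{18},\ 1-O\Big(\sqrt{\tfrac{\ln K}{K}}\Big)\Big\}\ \le\ h(K)\,\alpha(K,\theta)\ \le\ 1, \tag{1}$$
with an absolute implied constant. We also show that $\inf_K\alpha(K,\theta)=\theta$ and that $0.18\le\alpha(2,\theta)\le1/(2-\theta)$.

The formula has a simple explanation. The index values an arm as if it will be played whenever it is available. But if all availabilities equal $\theta$, the arm ranked $j$ receives only a fraction $(1-\theta)^{j-1}$ of its available slots. Slowing a $K$-state arm by a factor $z$ can multiply its discounted reward by $z^K$. Summing $\theta(1-\theta)^{(j-1)K}$ over $j$ gives $1/h(K)$. The main work is to show that learning, changes of rank and unequal availabilities cannot make matters much worse.

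We use Whittle's product formula [10] and Weber's prevailing charges [11]. Replacing an arm by a random charge is also a known device; see [12]. The new tool is a family of potentials with a real parameter $m$. Each slot of the index policy is paid for by lowering $m$ slightly, so losses do not compound over time.

Section II sets out the model and Section III treats one arm. Section IV develops the potentials, and Section V derives the guarantees. Section VI gives the matching examples, and Section VII lists open questions.

## II. Preliminaries and Model Description

There are $N$ independent arms, and slots are numbered $t=0,1,\dots$. Arm $n$ has at most $K$ hidden states, a transition matrix $P_n$ and a reward vector $r_n\ge0$. When played in state $i$, it earns $r_n(i)$, emits a signal from a finite alphabet, and moves to state $j$ with probability $P_n(i,j)$. The joint law of the signal and the next state, given $i$, is otherwise arbitrary. The decision maker sees only the signal, which may reveal the reward or the new state. An arm that is not played keeps its state and emits nothing.

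Let $Y_n(t)=1$ if arm $n$ is available in slot $t$, and $Y_n(t)=0$ otherwise. These variables are independent of one another and of the arms, with
$$\Pr(Y_n(t)=1)=\theta_n\ge\theta>0 .$$
We write $q_n=1-\theta_n$ and $q=1-\theta$. After seeing the availabilities, the decision maker plays at most one available arm. Let $A_n(t)$ indicate that arm $n$ is played.

Let $H_t$ be the history before the availabilities of slot $t$ are seen. The belief $\pi_n(t)$ is the law of the state of arm $n$ given $H_t$, written as a row vector. We put $r_n(\pi)=\pi r_n$ and $\underline\pi=(\pi_1,\dots,\pi_N)$. For $0<\beta<1$, a policy $\phi$ has value
$$V_\phi=\mathrm E\sum_{t\ge0}\beta^t\sum_nA_n(t)\,r_n(\pi_n(t)),$$
and $V^*=\sup_\phi V_\phi$. The *index policy* plays an available arm of highest Whittle index, breaking ties by label. Its value is $V_I$.

**Definition 1.** $\alpha(K,\theta)$ is the infimum of $V_I/V^*$ over all $N$, all $\beta$, and all arms and initial beliefs as above with $V^*>0$.

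**Remark 1.**

- This is the rested model of [5] with $\theta_n^a(i,y)=\theta_n$ and no substitute reward, extended to $K$ states and general signals. A common substitute reward $\eta\le\min_{n,i}r_n(i)$ is covered by subtracting $\eta$ from all rewards. Adding it back can only raise $V_I/V^*$.
- Some restriction on availability is necessary, as in [9]. Let one arm pay $2$ once. Let another pay $1$ per play but vanish forever if it is left idle. Their indices are $2$ and $1$, and $V_I/V^*\le2(1-\beta)$.

## III. Single-armed bandit problem

Fix an arm $n$. We omit its subscript except on $\theta_n$ and $q_n$. The expected discount between two successive available slots is
$$\gamma=\frac{\beta\theta_n}{1-\beta q_n},\qquad\text{so that}\qquad \frac\gamma\beta=\theta_n+q_n\gamma=\frac{\theta_n(1-\gamma)}{1-\beta}. \tag{2}$$
Let $\pi^{(k)}$ be the belief after $k$ plays starting from $\pi$, and write $\pi'=\pi^{(1)}$. For a charge $w$ per play, define
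$$J(\pi,w)=\sup_{\tau\ge0}\ \mathrm E\sum_{k<\tau}\gamma^k\big(r(\pi^{(k)})-w\big). \tag{3}$$
The supremum is over stopping times of the signals, which may be randomized or infinite. The function $J$ is convex and nonincreasing in $w$. By standard optimal stopping theory,
$$J(\pi,w)=\max\{0,\ r(\pi)-w+\gamma\,\mathrm EJ(\pi',w)\}. \tag{4}$$
The Gittins index at discount $\gamma$ is $W(\pi)=\min\{w:J(\pi,w)=0\}$, and it lies in $[0,\max_i r(i)]$. The time $\tau_w=\inf\{k\ge0:W(\pi^{(k)})\le w\}$ attains (3).

Let $\Gamma$ be independent of the arm, with $\Pr(\Gamma\ge k)=\gamma^k$ for $k=0,1,\dots$. Define the *random charge* and its tail by
$$\zeta=\min_{0\le k\le\Gamma}W(\pi^{(k)}),\qquad \psi(\pi,w)=\Pr(\zeta>w)=1-\mathrm E\gamma^{\tau_w}.$$
Note that $0\le\zeta\le W(\pi)$. The next lemma collects standard facts [4], [10], [11] in the form we need.

**Lemma 1.**

1. The arm is indexable, and its Whittle index when available is $W(\pi)$. Under any policy for the $N$-armed bandit,
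$$\mathrm E\big[A(t)(r(\pi(t))-w)+\gamma J(\pi(t+1),w)\,\big|\,H_t\big]\le\tfrac\gamma\beta J(\pi(t),w). \tag{5}$$
2. We have
$$(1-\gamma)J(\pi,w)=\mathrm E(\zeta-w)^+, \tag{6}$$
$$1-\psi(\pi,w)=\gamma\,\mathrm E[1-\psi(\pi',w)]\quad\text{if }W(\pi)>w. \tag{7}$$
3. For $w\ge0$,
$$r(\pi)+\gamma\big[\mathrm EJ(\pi',w)-J(\pi,w)\big]\ge\mathbf 1\{w\le W(\pi)\}\ \mathrm E\max\{w,\zeta\}. \tag{8}$$

The proof is in Appendix A. The number of hidden states enters through the following lemma, which limits the gain from greater patience.

**Lemma 2 (Change of discount).** Let $0<\sigma<1$ and $1/\tilde\gamma-1=\sigma(1/\gamma-1)$. Define $\tilde J$ by (3) with $\tilde\gamma$ in place of $\gamma$, and let $C=2\sigma^{-K}$. Then $J\le\tilde J$, and
$$\tilde J(\pi,2Cw)\le C\,J(\pi,w)\qquad\text{for all }w\ge0 .$$

The proof is in Appendix B.

## IV. Structural results

For real $m\ge1$ put $a_n=1-q_n^m$. Since $x^m$ is convex,
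$$1\le a_n/\theta_n\le h(m)\le m.$$
Let $B_n$ be Bernoulli with mean $a_n$, and let $\zeta_n$ be the random charge of arm $n$ at belief $\pi_n$. Take all of these variables independent. Define
$$U_m(\underline\pi)=\frac{\mathrm E\max_nB_n\zeta_n}{1-\beta}=\frac1{1-\beta}\int_0^\infty\Big[1-\prod_n\big(1-a_n\psi_n(\pi_n,w)\big)\Big]dw,\qquad \Phi_m=\frac{U_m}{h(m)}. \tag{9}$$
For integer $m$, $B_n$ indicates that arm $n$ is available in at least one of $m$ slots. When $\theta=1$, (9) is Whittle's formula for $V^*$ [10]. Potentials without an argument are evaluated at the initial beliefs.

### A. Properties of the potentials

**Lemma 3 (Convexity).** As functions of $m$, $U_m$ is nondecreasing, and $\Phi_m$ is convex and nonincreasing.

The proof is in Appendix C. To compare $U_m$ with the optimum, let $\underline W_n(t)=\min_{s\le t}W_n(\pi_n(s))$ be the prevailing charge. For a set $\mathcal D$ of arms, let
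$$Q_\phi(\mathcal D,w)=\mathrm E\sum_{t\ge0}\beta^t\sum_{n\in\mathcal D}A_n(t)\,\mathbf 1\{\underline W_n(t)>w\}.$$

**Lemma 4 (Upper bound).** Let $c_m=(1-\frac1{em})^{-1}$. Every policy $\phi$ satisfies
$$V_\phi\le\int_0^\infty Q_\phi(\{1,\dots,N\},w)\,dw,\qquad Q_\phi(\mathcal D,w)\le\frac{c_m}{1-\beta}\Big[1-\prod_{n\in\mathcal D}\big(1-a_n\psi_n(\pi_n(0),w)\big)\Big]. \tag{10}$$
In particular,
$$V^*\le c_mU_m. \tag{11}$$

The proof is in Appendix D.

### B. One slot of the index policy

Fix the beliefs, and number the arms in the policy's order of priority, so that $W_1\ge\dots\ge W_N$. With $z_n=\prod_{j<n}q_j$, arm $n$ is played with probability $\theta_nz_n$. Let $R$ be $r_n(\pi_n)$ if arm $n$ is played, and $0$ if no arm is available. Let $\underline\pi'$ be the beliefs after the slot.

For a level $w\ge0$, define the following functions of the random charges:
$$\mathcal A=\{n:\zeta_n>w\},\qquad y_n=\prod_{j\in\mathcal A,\ j<n}q_j^m,\qquad g(w)=\sum_{k\in\mathcal A}a_ky_k\Big(1-\sum_{n\in\mathcal A,\ n<k}\theta_nz_n\Big). \tag{12}$$

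**Lemma 5 (Drift).** For every $m\ge1$,
$$\mathrm E\big[h(m)R+\beta U_m(\underline\pi')\big]\ge\beta U_m(\underline\pi)+\mathrm E\int_0^\infty g(w)\,dw, \tag{13}$$
$$\mathrm E\big[R+\beta\Phi_m(\underline\pi')\big]\ge\Phi_{m+1-\beta}(\underline\pi). \tag{14}$$

*Proof.* Let $M_n=\max_{j\ne n}B_j\zeta_j$, with an empty maximum equal to $0$. By (6),
$$(1-\beta)U_m(\underline\pi)=\mathrm EM_n+a_n(1-\gamma_n)\,\mathrm EJ_n(\pi_n,M_n).$$
So by (2), playing arm $n$ changes $\beta U_m$ in expectation by
$$\frac{a_n}{\theta_n}\,\gamma_n\,\mathrm E\big[J_n(\pi_n',M_n)-J_n(\pi_n,M_n)\big].$$
Add $h(m)r_n(\pi_n)\ge(a_n/\theta_n)r_n(\pi_n)$, apply (8) with charge $M_n$, and average over the arm played. This gives
$$\mathrm E\big[h(m)R+\beta U_m(\underline\pi')\big]-\beta U_m(\underline\pi)\ge\int_0^\infty\sum_na_nz_n\Pr(E_{n,w})\,dw,$$
where $E_{n,w}$ is the event that $M_n\le W_n$ and $\max\{M_n,\zeta_n\}>w$.

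Fix $w$ and condition on the charges. Let $k^*$ be the first $k\in\mathcal A$ with $B_k=1$, or $\infty$ if there is none. Then $\Pr(k^*=k)=a_ky_k$ for $k\in\mathcal A$. Every $j>n$ satisfies $\zeta_j\le W_j\le W_n$. If $k^*\ge n$, every $j<n$ satisfies $B_j\zeta_j\le w$. There are two cases.

- If $n\in\mathcal A$, then $w<\zeta_n\le W_n$. So $E_{n,w}$ holds whenever $k^*\ge n$, which has probability $y_n$.
- If $n\notin\mathcal A$ and $n<k^*<\infty$, then $w<\zeta_{k^*}\le W_n$. So $E_{n,w}$ holds again.

Use $a_n\ge\theta_n$ in the second case. Conditionally on the charges, the integrand is then at least
$$\sum_{k\in\mathcal A}a_ky_k\Big(z_k+\sum_{n\notin\mathcal A,\ n<k}\theta_nz_n\Big).$$
This equals $g(w)$, because $z_k+\sum_{n<k}\theta_nz_n=1$. Hence (13) holds.

Next, $z_n\le\prod_{j\in\mathcal A,\,j<n}q_j$, so the bracket in (12) is at least $\prod_{j\in\mathcal A,\,j<k}q_j$. Appendix C shows that $(1-q_k^m)/h(m)$ is nonincreasing in $m$. Therefore
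$$\frac{g(w)}{h(m)}\ge\sum_{k\in\mathcal A}\frac{1-q_k^{m+1}}{h(m+1)}\prod_{j\in\mathcal A,\ j<k}q_j^{m+1}=\frac{1-\prod_{j\in\mathcal A}q_j^{m+1}}{h(m+1)} .$$
The expected integral of the right side is $(1-\beta)\Phi_{m+1}(\underline\pi)$. Dividing (13) by $h(m)$ now gives
$$\mathrm E\big[R+\beta\Phi_m(\underline\pi')\big]\ge\beta\Phi_m(\underline\pi)+(1-\beta)\Phi_{m+1}(\underline\pi).$$
Convexity in $m$ yields (14). ∎

### C. Value remaining after many slots

**Lemma 6 (Tail bound).** For every policy, integer $T\ge0$ and $0<\sigma<1$,
$$\beta^T\,\mathrm EU_1(\underline\pi(T))\le7\,\sigma^{-(K+1)}e^{-(1-\sigma)(1-\beta)T}\,U_1 . \tag{15}$$

The proof is in Appendix E. The lemma says that $K$-state arms cannot postpone their value much beyond $K/(1-\beta)$ slots.

## V. Performance of the index policy

The first result places no bound on the number of states.

**Theorem 1.** For every integer $T\ge0$, under the index policy,
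$$V_I\ge\Phi_{1+(1-\beta)T}-\beta^T\,\mathrm EU_1(\underline\pi(T)). \tag{16}$$
Consequently $V_I\ge\theta V^*$.

*Proof.* Put $m_t=1+(1-\beta)(T-t)$, and let $R_t$ be the reward in slot $t$. For $t<T$, (14) gives
$$\mathrm E\big[R_t+\beta\Phi_{m_{t+1}}(\underline\pi(t+1))\,\big|\,H_t\big]\ge\Phi_{m_t}(\underline\pi(t)).$$
Multiply by $\beta^t$ and sum. Since $\Phi_1=U_1$ and later rewards are nonnegative, (16) follows.

By (11) and $h\le1/\theta$, we have $\Phi_m\ge\theta V^*/c_m$. Let $T\to\infty$ in (16). The second claim follows because $U_1$ is bounded and $c_m\to1$. ∎

For $\theta=1$ this is Gittins' theorem. The main guarantee comes from choosing $T$ just large enough for Lemma 6 to apply.

**Theorem 2.** Let $K\ge2$, $\ell=5+2\ln(K+1)$ and $m=K+3+\sqrt{2(K+1)\ell}+\ell$. Then
$$\alpha(K,\theta)\ge\frac K{K+1}\cdot\frac1{h(m)} .$$
In particular, the lower bound in (1) holds.

*Proof.* Write $k=K+1$ and $s=m-2=k+\sqrt{2k\ell}+\ell$. Take $T=\lceil s/(1-\beta)\rceil$ and $\sigma=k/s$. Then $s\le(1-\beta)T\le s+1$.

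With $x=\sqrt{2\ell/k}$ we have $s/k=1+x+x^2/2\le e^x$. The coefficient of $U_1$ in (15) is therefore at most
$$7e^{kx+k-s}=7e^{-\ell}<\frac1{20k^2}.$$
By Lemma 3, $\Phi_{1+(1-\beta)T}\ge\Phi_m$ and $U_1\le U_m\le m\Phi_m$. Since $k\ge3$, we have $\ell\le3k$ and hence $k\le m\le8k$. Now (16) and (11) give
$$V_I\ge\Big(1-\frac{0.4}k\Big)\Phi_m\ge\Big(1-\frac{0.4}k\Big)\Big(1-\frac1{ek}\Big)\frac{V^*}{h(m)}\ge\Big(1-\frac1k\Big)\frac{V^*}{h(m)} .$$

Finally, $h(m)\le(m/K)h(K)$ by concavity, so $h(K)\alpha(K,\theta)\ge K^2/(km)$. This is at least $K^2/(8k^2)\ge1/18$, and it equals $1-O(\sqrt{\ln K/K})$. ∎

For two-state arms, the case treated in [5], a direct argument gives a better constant.

**Theorem 3.** $\alpha(2,\theta)\ge0.18$ for every $\theta$.

*Proof.* Consider one arm with states $0$ and $1$. Its transition matrix satisfies $Pr=\lambda r+d\mathbf 1$, where $\lambda=P_{00}-P_{10}$ and $d=P_{10}r(0)+P_{01}r(1)$. By (6) at $w=0$,
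$$\mathrm E\zeta=(1-\gamma)\,\pi(I-\gamma P)^{-1}r=\frac{1-\gamma}{1-\gamma\lambda}\,r(\pi)+b,\qquad b=\frac{\gamma d}{1-\gamma\lambda}\ge0 .$$
Thus $W(\pi)\ge\mathrm E\zeta\ge b$ at every belief. Restoring subscripts, we obtain constants $b_n$ such that, at every belief,
$$\zeta_n\ge b_n,\qquad \mathrm E(\zeta_n-b_n)\le r_n(\pi_n). \tag{17}$$

Take $m=2$. For a level $w$, let $\mathcal C=\{n:b_n>w\}$ and $u=\prod_{n\in\mathcal C}q_n$. Neither depends on the beliefs, and $\mathcal C\subseteq\mathcal A$. Exchanging the sums in (12) gives
$$g(w)\ge1-y_{N+1}-\sum_{n\in\mathcal A}\theta_nz_ny_{n+1}.$$
For $n\in\mathcal C$,
$$\theta_nz_ny_{n+1}\le\theta_nq_n^2\prod_{j\in\mathcal C,\ j<n}q_j^3\le\frac{1-q_n^3}3\prod_{j\in\mathcal C,\ j<n}q_j^3 ,$$
so these terms sum to at most $(1-u^3)/3$. Every other term is at most $\theta_nz_n\mathbf 1\{b_n\le w<\zeta_n\}$. By (17), the expected integral of their sum is at most $\mathrm ER$.

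The expected integral of $1-y_{N+1}$ is $(1-\beta)U_2(\underline\pi)$, and $h(2)\le2$. Hence (13) yields
$$\mathrm E\big[3R+\beta U_2(\underline\pi')\big]\ge U_2(\underline\pi)-\frac13\int_0^\infty(1-u^3)\,dw .$$
Let $\xi=1-\prod_{n\notin\mathcal C}(1-a_n\psi_n(\pi_n(0),w))$, and note that $\psi_n=1$ for $n\in\mathcal C$. Summing over time gives
$$3(1-\beta)V_I\ge\int_0^\infty f\,dw,\qquad f=\frac23-u^2+\frac{u^3}3+u^2\xi .$$

Some arm of $\mathcal C$ is available with probability $1-u$, so $Q_\phi(\mathcal C,w)\le(1-u)/(1-\beta)$. Apply (10) to the remaining arms, using $c_2<5/4$. Then
$$(1-\beta)V^*\le\int_0^\infty v\,dw,\qquad v=\min\{1,\ 1-u+\tfrac54\xi\}.$$

It suffices to show $f\ge0.55\,v$. Both sides are affine in $\xi$ on $[0,4u/5]$. Beyond that interval, $f$ is nondecreasing and $v$ is constant. So only the two endpoints need checking.

- At $\xi=0$, $f=\frac23(1-u)+\frac13u(1-u)(2-u)\ge\frac23v$.
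- At $\xi=4u/5$, $v=1$ and $f=\frac23-u^2+\frac{17}{15}u^3$. Its minimum, at $u=10/17$, is $478/867>0.55$.

Thus $V_I\ge(0.55/3)V^*\ge0.18\,V^*$. ∎

## VI. Examples and Numerical Values

### A. A worst-case family

**Theorem 4.** $\alpha(K,\theta)\le1/h(K)$ for all $K\ge2$ and $0<\theta\le1$.

*Proof.* Fix $L\ge2$. We use $L$ *slow* arms and $L$ *safe* arms, all with availability $\theta$, and let $\beta\to1$.

A slow arm has states $1,\dots,K$ and starts in state $1$. Each play advances it by one state with probability $\varepsilon=(1-\beta)^2$, and state $K$ is absorbing. It pays $1$ in state $K$ and $0$ elsewhere. Its signal carries no information. After $k$ plays its expected reward is
$$\bar r_k=\Pr(\mathrm{Bin}(k,\varepsilon)\ge K-1)\le\varepsilon^{K-1}\binom k{K-1}.$$
Since $\bar r_k$ is nondecreasing, the index of a slow arm is always at least
$$w_0=(1-\gamma)\sum_{k\ge0}\gamma^k\bar r_k=\Big(\frac{\gamma\varepsilon}{1-\gamma+\gamma\varepsilon}\Big)^{K-1}\sim\Big(\frac{\varepsilon\theta}{1-\beta}\Big)^{K-1}.$$

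A safe arm pays $(1-1/L)w_0$ on every play. Playing only safe arms shows that
$$V^*\ge(1-1/L)(1-q^L)\,\frac{w_0}{1-\beta}. \tag{18}$$
The index policy plays a safe arm only when no slow arm is available. So it earns at most $q^Lw_0/(1-\beta)$ from safe arms.

We next bound the reward from slow arms under any policy that ignores signals. Let $k_i(t)$ count the plays of slow arm $i$ before slot $t$. A set of $j$ arms has an available member with probability $1-q^j$. Apply the strong law to each set of slow arms. For every $j$, the $j$ largest numbers $k_i(t)/t$ then sum to at most $1-q^j+\Delta_t$. Here $\Delta_t\in[0,1]$ depends only on the availabilities and tends to $0$ almost surely.

The vector $(k_i(t)/t)$ is thus weakly majorized by $(\theta+\Delta_t,\theta q,\dots,\theta q^{L-1})$. Sums of an increasing convex function respect weak majorization [14]. Hence
$$\mathrm E\sum_ik_i(t)^K\le\Big(\frac{\theta^K}{1-q^K}+o(1)\Big)t^K\qquad(t\to\infty),$$
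where the error term does not depend on $\beta$.

The expected undiscounted reward $S(t)$ from slow arms before slot $t$ is at most $\varepsilon^{K-1}\mathrm E\sum_ik_i(t)^K/K!$. Their discounted reward is $(1-\beta)\sum_{t\ge1}\beta^{t-1}S(t)$. Since $\sum_t\beta^{t-1}t^K/K!\sim(1-\beta)^{-K-1}$, this is at most
$$(1+o(1))\frac{\varepsilon^{K-1}\theta^K}{(1-q^K)(1-\beta)^K}=(1+o(1))\frac{w_0}{(1-\beta)h(K)}\qquad(\beta\to1).$$
Together with (18), this gives
$$\alpha(K,\theta)\le\frac{1/h(K)+q^L}{(1-1/L)(1-q^L)} .$$
Let $L\to\infty$. ∎

Theorems 2 and 4 prove (1). Since $\sup_\theta h(K)=K$, they give $\inf_\theta\alpha(K,\theta)\sim1/K$. Theorems 1 and 4 give $\inf_K\alpha(K,\theta)=\theta$.

**Remark 2.** The myopic policy also attains the lower bound (18). It can therefore beat the index policy by a factor arbitrarily close to $h(K)$. This happens for $\beta$ near $1$, the regime in which the experiments of [5] favour the index policy.

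### B. Values of the bounds

The table evaluates Theorems 1, 3 and 4. For every $K$, the ratio is also at least $\theta$, so the bounds nearly coincide when outages are rare.

| $\theta$ | Lower bound, $K=2$ | Upper bound, $K=2$ | Upper bound, $K=3$ | Upper bound, $K=10$ |
|---|---|---|---|---|
| $0.9$ | 0.900 | 0.909 | 0.901 | 0.900 |
| $0.5$ | 0.500 | 0.667 | 0.571 | 0.500 |
| $0.1$ | 0.180 | 0.526 | 0.369 | 0.154 |
| $\to0$ | 0.180 | 0.500 | 0.333 | 0.100 |

## VII. Concluding remarks

Under independent availability, the worst-case loss factor of the index policy is of order $\min\{K,1/\theta\}$, and it is asymptotic to $h(K)$ for large $K$. The number of arms, the discount factor and the signals cannot make it worse.

For fixed $K\ge2$ and $\theta<1$, we have not determined $\alpha(K,\theta)$ exactly. In particular, the worst ratio for two-state arms is only located in $[0.18,\,0.5]$. Lemma 5 uses the independence of availability across slots. It is open whether a guarantee of order $1/K$ survives when availability follows a Markov chain that the actions do not affect.

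## Appendix

### A. Proof of Lemma 1

1. A subsidy $w$ for resting is equivalent to a charge $w$ for playing. Take $(\gamma/\beta)J(\pi,w)$ as the candidate value before availability is seen. Playing is then worth $r(\pi)-w+\gamma\mathrm EJ(\pi',w)$, and resting is worth $\gamma J(\pi,w)$. By (4), the larger of the two equals $J(\pi,w)$. Playing is strictly better exactly when $w<W(\pi)$.

   Averaging over availability gives $(\theta_n+q_n\gamma)J=(\gamma/\beta)J$. So the candidate solves the Bellman equation, and the Whittle index is $W$. Any other choice of action gives at most this value, which is (5).

2. Since $\tau_w$ is optimal, $-\mathrm E\sum_{k<\tau_w}\gamma^k=-\psi(\pi,w)/(1-\gamma)$ is a subgradient of $J(\pi,\cdot)$ at $w$. Integrating from $w$ to $\infty$ gives (6). If $W(\pi)>w$, then $\tau_w\ge1$, and conditioning on the first play gives (7).

3. If $w<W(\pi)$, the second term in (4) attains the maximum. By continuity it also does so at $w=W(\pi)$. The left side of (8) is then $w+(1-\gamma)J(\pi,w)=\mathrm E\max\{w,\zeta\}$. If $w>W(\pi)$, then $J(\pi,w)=0$ and the left side is nonnegative. ∎

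### B. Proof of Lemma 2

Discounting by $\gamma$ amounts to discounting by $\tilde\gamma>\gamma$ and also stopping at an independent geometric time. Hence $J\le\tilde J$.

For $0<x<1$ and $\lambda=1/x-1$, let
$$G(x)=\sum_{k\ge0}x^{k+1}P^k=(\lambda I+I-P)^{-1}.$$
We first show that, entrywise,
$$G(\tilde\gamma)\le\sigma^{-K}G(\gamma). \tag{19}$$
This also follows from the matrix-forest theorem [13]. Let $F_{il}$ be the expectation of $x$ raised to the hitting time of $l$ from $i$. Then $G_{il}=F_{il}G_{ll}$, $G_{ij}\ge F_{il}G_{lj}$ and $G_{ll}\le1/\lambda$. Therefore
$$-\frac{dG_{ij}}{d\lambda}=\sum_lG_{il}G_{lj}\le\frac K\lambda\,G_{ij}.$$
So $\lambda^KG_{ij}$ is nondecreasing in $\lambda$, which gives (19).

Fix a stopping time $\tau$. For $x\in\{\gamma,\tilde\gamma\}$ put
$$S(x)=\mathrm E\sum_{j<\tau}\gamma^{2j}\,\pi^{(j)}\big[r+(1-\gamma^2/x)\,P\,G(x)\,r\big].$$
We have $1-\gamma^2/\tilde\gamma\le1-\gamma^2\le2(1-\gamma)$. With (19), this gives $S(\tilde\gamma)\le C\,S(\gamma)$.

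Given the first $j$ signals, $r(\pi^{(j+i)})$ has mean $\pi^{(j)}P^ir$. Also $\sum_{j<l}\gamma^{2j}(x-\gamma^2)x^{k-j-1}=x^k-\gamma^{2l}x^{k-l}$ for $l\le k$. Expanding $G$ therefore gives
$$S(x)=\mathrm E\Big[\sum_{k<\tau}x^kr(\pi^{(k)})+\sum_{k\ge\tau}\big(x^k-\gamma^{2\tau}x^{k-\tau}\big)r(\pi^{(k)})\Big].$$
All weights are nonnegative, so $S(\tilde\gamma)\ge\mathrm E\sum_{k<\tau}\tilde\gamma^kr(\pi^{(k)})$.

For $x=\gamma$, the expression is the reward of the following rule: at time $\tau$, stop with probability $\gamma^\tau$, and otherwise play forever. Its expected discounted number of plays is
$$\mathrm E\frac{1-\gamma^{2\tau}}{1-\gamma}\le2D,\qquad D=\mathrm E\sum_{k<\tau}\tilde\gamma^k .$$
Hence $S(\gamma)\le J(\pi,w)+2wD$. Combining the three inequalities,
$$\mathrm E\sum_{k<\tau}\tilde\gamma^k\big(r(\pi^{(k)})-2Cw\big)\le C\,J(\pi,w).$$
Take the supremum over $\tau$. ∎

### C. Proof of Lemma 3

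Each $a_n$ is nondecreasing in $m$, and hence so is $U_m$. Conditioning on the charges in (9) gives
$$\Phi_m=\frac\theta{1-\beta}\,\mathrm E\int_0^\infty\mathbf 1\{\mathcal A\ne\emptyset\}\,\frac{1-u^m}{1-q^m}\,dw,\qquad u=\prod_{n\in\mathcal A}q_n .$$
It suffices to show that $f(m)=(1-u^m)/(1-q^m)$ is convex and nonincreasing whenever $0\le u\le q$.

For $u>0$, write $u=e^{-2a}$ and $q=e^{-2b}$ with $a\ge b>0$. Then
$$(\ln f)''=\frac{b^2}{\sinh^2(bm)}-\frac{a^2}{\sinh^2(am)}\ge0,$$
because $\sinh(x)/x$ is increasing. So $f$ is convex. It is bounded on $[1,\infty)$, and is therefore nonincreasing. The case $u=0<q$ follows by a limit, and $f\equiv1$ if $q=0$. ∎

### D. Proof of Lemma 4

The first inequality in (10) is Weber's argument [11]. Let $S_t=J_n(\pi_n(t),\underline W_n(t))$, so that $S_0=0$. We have $S_{t+1}=J_n(\pi_n(t+1),\underline W_n(t))$, because both sides vanish if the prevailing charge drops. Apply (5) with $w=\underline W_n(t)$, multiply by $\beta^t$ and sum. This gives
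$$\mathrm E\sum_t\beta^tA_n(t)\,r_n(\pi_n(t))\le\mathrm E\sum_t\beta^tA_n(t)\,\underline W_n(t).$$
Sum over $n$ and write each charge as an integral over levels.

For the second inequality, fix $w$ and $\mathcal D$, and write $c=c_m$. Call $n\in\mathcal D$ *live* if $\underline W_n(t)>w$. Set $\psi_n=\psi_n(\pi_n(t),w)$ for live arms and $\psi_n=0$ for the others. Define
$$f_n=1-a_n\psi_n,\qquad \Pi=\prod_{n\in\mathcal D}f_n,\qquad \Pi_n=\prod_{j\in\mathcal D\setminus\{n\}}f_j,\qquad d_n=q_n^m\psi_n\Pi_n,\qquad \Psi=\frac{c(1-\Pi)}{1-\beta}.$$

Only a play of a live arm changes $\Psi$. After such a play, $\psi_n$ becomes $\psi_n(\pi_n',w)$, which is automatically zero if the arm ceases to be live. By (7) and (2), the expected decrease of $\psi_n$ is $(1-\psi_n)(1-\beta)/(\beta\theta_n)$. So the expected decrease of $\beta\Psi$ is
$$c\,\frac{a_n}{\theta_n}\,\Pi_n(1-\psi_n)\ge c\,\Pi_n(1-\psi_n)=c(\Pi-d_n).$$
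Let $\chi_t$ indicate that a live arm is played in slot $t$. Arm $n$ is played with conditional probability at most $\theta_n$, so
$$\mathrm E[\chi_t+\beta\Psi_{t+1}\mid H_t]-\beta\Psi_t\le(1-c\Pi)^++c\sum_{n\in\mathcal D}\theta_nd_n. \tag{20}$$

For $q_n>0$, the function $\varphi(\mu)=\ln(1-\psi_n+\psi_nq_n^\mu)$ is convex with $\varphi(0)=0$. Thus $-m\varphi'(m)\le-\varphi(m)$. Since $\theta_n\le\ln(1/q_n)$, this gives
$$m\,\theta_nq_n^m\psi_n\le f_n\ln(1/f_n).$$
The same inequality is trivial for $q_n=0$, with the convention $0\ln(1/0)=0$. Multiplying by $\Pi_n$ and summing gives $\sum_n\theta_nd_n\le\frac1m\Pi\ln(1/\Pi)$.

It follows that the right side of (20) is at most $c(1-\Pi)=(1-\beta)\Psi_t$. If $c\Pi\ge1$, use $\Pi\ln(1/\Pi)\le1-\Pi$. Otherwise use $\Pi\ln(1/\Pi)\le1/e$ and $1+c/(em)=c$.

Hence $\mathrm E[\chi_t+\beta\Psi_{t+1}\mid H_t]\le\Psi_t$, and summing gives $Q_\phi(\mathcal D,w)\le\Psi_0$. Inequality (11) follows from (9) and (10). ∎

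### E. Proof of Lemma 6

For $w\ge0$, consider Whittle's Lagrangian bound [2]. By (2) and (6), it can be written as
$$\mathcal L(\underline\pi,w)=\frac w{1-\beta}+\sum_n\frac{\theta_n}{1-\beta q_n}J_n(\pi_n,w)=\frac{w+\sum_n\theta_n\mathrm E(\zeta_n-w)^+}{1-\beta}.$$
The second form shows that $U_1(\underline\pi)\le\mathcal L(\underline\pi,w)$ for every $w\ge0$.

At the initial beliefs, let $\Lambda(w)=\sum_n\theta_n\psi_n(\pi_n(0),w)$ and $w^*=\inf\{w\ge0:\Lambda(w)\le1\}$. Since $\Lambda$ is nonincreasing,
$$\mathcal L(\underline\pi(0),w^*)=\frac{\int_0^\infty\min\{1,\Lambda\}\,dw}{1-\beta}\le\frac e{e-1}\cdot\frac{\int_0^\infty(1-e^{-\Lambda})\,dw}{1-\beta}\le\frac e{e-1}\,U_1. \tag{21}$$

Define $\tilde\beta>\beta$ by $1/\tilde\beta-1=\sigma(1/\beta-1)$, and let $\tilde{\mathcal L}$ be the Lagrangian bound at discount $\tilde\beta$. By (2), the corresponding $\tilde\gamma_n$ are those of Lemma 2. Also $1-\tilde\beta\ge\sigma(1-\beta)$, and hence $1-\tilde\beta q_n\ge\sigma(1-\beta q_n)$. Lemma 2 gives
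$$\mathcal L\le\tilde{\mathcal L},\qquad \tilde{\mathcal L}(\underline\pi,2Cw)\le\frac{2C}\sigma\,\mathcal L(\underline\pi,w).$$

Sum (5), at discount $\tilde\beta$, over the arms. Rewards are nonnegative and at most one arm is played, so $\tilde\beta^t\tilde{\mathcal L}(\underline\pi(t),w)$ is a supermartingale under any policy. Therefore
$$\tilde\beta^T\,\mathrm EU_1(\underline\pi(T))\le\tilde\beta^T\,\mathrm E\tilde{\mathcal L}(\underline\pi(T),2Cw^*)\le\tilde{\mathcal L}(\underline\pi(0),2Cw^*)\le4\sigma^{-(K+1)}\mathcal L(\underline\pi(0),w^*).$$
Finally, $\beta/\tilde\beta=1-(1-\sigma)(1-\beta)\le e^{-(1-\sigma)(1-\beta)}$ and $4e/(e-1)<7$. Together with (21), this proves (15). ∎
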